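# Operator-adapted compressive sensing for ill-posed problems: condition-free recovery estimates and the order-optimal number of channels in the diagonal case

Claude

*Autonomous unpublished manuscript*

**Abstract**

Herrholz and Teschke estimated the error of jointly sparse recovery from compressed samples of a diagonalized ill-posed equation. For ill-conditioned operators their regularization parameter must stay away from zero, and their bound does not vanish with the noise. We remove this restriction for all bounded operators that act on the coefficients label by label, including diagonalized, shift-invariant and finite dimensional ones. We construct a normalized sampler that depends on the operator and the sparsity level $k$, but not on the noise level. A convex functional then recovers every solution up to $k^{-1/2}$ times its best $k$-row approximation error, plus an absolute multiple of the spectral cut-off bound for complete data.

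For a diagonal operator with $m_j$ entries in the $j$-th dyadic range, the sampler takes $O(\sum_j k\log(1+m_j/k))$ measurements per label. We prove that this order is necessary for every normalized linear sampler and every decoder that achieve such an estimate for all noise levels and regularization parameters. For diagonal entries $\ell^{-b}$, $\ell\le m$, with fixed $b>0$ and $m\ge 2k$, the order is $k\log^2(m/k)$. The sampling matrix may depend on the label, and this cannot be avoided in general.

Keywords: Compressive sampling, ill-posed problems, joint sparsity, instance optimality, sample complexity

## 1 Introduction

When an ill-posed equation $Kx=y$ is solved from complete data of accuracy $\delta$, the error of a regularization method has two parts. One is a bias that tends to zero with the parameter $\alpha$, and the other is a noise term of size $\delta/\sqrt\alpha$, see [14]. When a well-posed problem with $m$ unknowns is solved from about $k\log(em/k)$ compressive measurements, the error consists of the noise and of $k^{-1/2}\sigma_k$, where $\sigma_k$ is the best $k$-term approximation error in $\ell_1$, see [7, 8, 15]. For a problem that is both ill-posed and compressively sampled, one would like these errors simply to add.

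Herrholz and Teschke [17] combined the two settings for jointly sparse signals in infinite dimensions. Their main result, Theorem 14 of [17], assumes that $K$ is diagonalized and couples the isometry constant of the sensing matrix to the condition number of $K$. If the condition number is large, then $\alpha$ is bounded from below. In the later work reviewed in Section 2.2, a power of the condition number enters either the number of measurements or the factor in front of $\sigma_k$.

We show that the errors do add if the sampler is adapted to the spectrum of the operator. For operators that act label by label (Section 2.1), Theorem 6 provides one normalized sampler such that

$$\|d^*-d\|\le k^{-1/2}\sigma_k(d)+8\|\Pi_\alpha d\|+96\,\frac{\delta}{\sqrt\alpha}\tag{1.1}$$

for all coefficient arrays $d$ and all $\alpha,\delta>0$. Here $d^*$ minimizes a convex functional and $\|\Pi_\alpha d\|$ is the bias of spectral cut-off. No diagonalization is assumed, and the number of measurements depends at most logarithmically on the condition number.

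The second main result, Theorem 10, is a matching lower bound. For every diagonal operator, and for operators equivalent in norm to diagonal ones, it determines up to constant factors how many normalized linear measurements an estimate like (1.1) requires. It also gives the trade-off between this number and the noise amplification. In particular, polynomial decay of the diagonal costs exactly one additional factor $\log(m/k)$.

Several ingredients are known. Sampling different scales separately was proposed in [21] and developed in [1]. We use the net argument of [5], Maurey's empirical method in the form of [18], and an unsquared data term as in [6]. The lower bound uses the layered signals of [11] and a Gaussian channel argument as in [19]. For the identity operator it reduces to the classical bound of order $k\log(em/k)$, see [8, 15, 16]. To our knowledge, the estimate (1.1) for general operators is new, and so is the fact that the costs of different spectral ranges add up for *every* normalized sampler.

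Organization of the paper: Section 2 fixes the model and reviews earlier estimates. Section 3 analyzes the variational problem. Section 4 constructs the sampler and proves the recovery theorem and its converse. Section 5 contains examples and shows why the sampler has to be adapted.

## 2 Preliminaries

Scalars belong to $\mathbb F=\mathbb R$ or $\mathbb C$. Hilbert norms and operator norms are written $\|\cdot\|$, and $\preceq$ is the order of Hermitian matrices. The letters $c,C$ denote positive absolute constants unless stated otherwise. Throughout, $1\le k\le m$.

### 2.1 Sensing model

Let $\Lambda$ be a $\sigma$-finite measure space of labels. The solution $x$ is represented by coefficients $d\in(L_2(\Lambda))^m$, with values $d_\lambda\in\mathbb F^m$ and rows $d_{\ell,\cdot}\in L_2(\Lambda)$. We put

$$\Psi(d)=\sum_{\ell=1}^m\|d_{\ell,\cdot}\|,\qquad \sigma_k(d)=\Psi(d-d^k),$$

where $d^k$ retains $k$ rows of largest norm. Thus $\Psi$ is the joint sparsity measure $\Psi_{1,2}$ of [17].

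We say that the operator *acts label by label* if the complete data have the form $Md$ with

$$(Md)_\lambda=M_\lambda d_\lambda ,$$

where $(M_\lambda)$ is a bounded measurable family of positive semidefinite $m\times m$ matrices. This is assumed from now on. It covers three situations.

* **Diagonalized operators.** In [17], $\Lambda$ is countable and there are functions $a_{\ell,\lambda},v_{\ell,\lambda}$ with $x=\sum d_{\ell,\lambda}a_{\ell,\lambda}$ and $\langle Kx,v_{\ell,\lambda}\rangle=\kappa_{\ell,\lambda}d_{\ell,\lambda}$. After a change of signs, $M_\lambda=\operatorname{diag}(\kappa_{1,\lambda},\dots,\kappa_{m,\lambda})$.
* **Arbitrary operators on $m$ unknowns.** Let $F^*$ be the synthesis operator and $KF^*=UM$ the polar decomposition. Then $U^*Kx=Md$, and there is one label.
* **Shift-invariant operators.** Let the generators be $S^na_\ell$, $n\in\mathbb Z$, and let $KS=S'K$ with unitary $S,S'$. In $KF^*=UM$, the factor $M$ commutes with the shift. Fourier series turn it into a family $M_\lambda$, $\lambda\in[0,1)$, and preserve the row norms. Since $U$ intertwines the shifts, a sampler with $p$ rows, as defined next, tests $Kx$ against the shifts of $p$ functions, as in [13].

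**Definition 1** *A sampler is a bounded measurable family $A=(A_\lambda)$ of matrices of size $p_\lambda\times m$. We call $p_\lambda$ the number of channels at $\lambda$. The data are*

$$y^\delta=AMd+z,\qquad\|z\|\le\delta .\tag{2.1}$$

*The sampler is normalized if $\|A_\lambda M_\lambda e_\ell\|\le2\|M_\lambda e_\ell\|$ for all $\lambda$ and all standard basis vectors $e_\ell$.*

Some normalization is needed, because multiplying $A$ by a large number would suppress the noise. For invertible diagonal $M_\lambda$, ours says that the columns of $A_\lambda$ have norm at most 2. This holds for every matrix with a restricted isometry constant below one.

Let $\Pi_\alpha$ be the spectral projection of $M$ for the interval $[0,\sqrt\alpha]$. Spectral cut-off applied to complete data has error at most $\|\Pi_\alpha d\|+\delta/\sqrt\alpha$. Moreover, $\|\Pi_\alpha d\|$ is at most twice the Tikhonov bias $\|\alpha(M^2+\alpha)^{-1}d\|$.

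### 2.2 Earlier recovery estimates

**Theorem 1 (noisy recovery, see [17, Theorem 14])** *Let $M$ be diagonal with entries between $\kappa_{\min}$ and $\kappa_{\max}$. Let $A_\lambda=A$ be one matrix whose restricted isometry constant satisfies*

$$\delta_{2k}<\frac{(1+\sqrt2)\kappa_{\min}^2-\kappa_{\max}^2+\sqrt2\alpha}{(1+\sqrt2)\kappa_{\min}^2+\kappa_{\max}^2}.$$

*If $\Psi(d)>R$, the minimizer $d^*$ of $\|y^\delta-AMu\|^2+\alpha\|u\|^2$ on $\{\Psi(u)\le R\}$ obeys*

$$\|d^*-d\|\le C_0k^{-1/2}\sigma_k(d)+C_1\|(MA^*AM+\alpha)^{1/2}(d^\dagger-d)\|+C_2\delta+C_3\sqrt\alpha R,$$

*where $d^\dagger$ is the best approximate solution in that ball.*

The limit $\alpha\to0$ is excluded once $\kappa_{\max}^2>(1+\sqrt2)\kappa_{\min}^2$. For $\kappa_{\min}=0$, the constants in [17] give $C_3\sqrt\alpha R\ge6R$.

Later results treat larger condition numbers. One can recover $Md$ by the well-posed theory [7, 10] when $M$ is diagonal, and regularize afterwards. The term $k^{-1/2}\sigma_k(Md)$ is then multiplied by $\alpha^{-1/2}$. For Gaussian $A$ and a matrix $M$ with condition number $\chi$, the restricted eigenvalue bounds of [20] avoid such a factor with about $\chi^2k\log m$ rows.

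The closest general theory is that of Alberti, Felisi, Santacesaria and Trapasso [2, 3], who draw samples from a prescribed family such as tomographic angles. In [2], an absolute constant in front of $k^{-1/2}\sigma_k$ requires about $\|M^{-1}\|^4k$ samples, up to coherence and logarithmic factors. For the Radon transform they need only about $k$ samples, up to logarithms, but the weighted compressibility term then carries a factor of order $\|M^{-1}\|$. Ebner and Haltmeier [12] prove convergence rates under source and restricted injectivity conditions.

As in [17], we are free to design the sampling functions from $K$. Our upper bounds make no claim about physically prescribed samples.

### 2.3 Spectral shells

**Definition 2** *Let $B$ be a positive semidefinite $m\times m$ matrix and $\Gamma\ge2$. For $j\ge1$ put $t_j=\|B\|\Gamma^{-j}$. The $j$-th shell of $B$ is its spectral subspace for $(t_j,\Gamma t_j]$. Let $P_j$ be the projection onto it and $m_j$ its dimension. We define*

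$$N_{k,\Gamma}(B)=\sum_jk\log\Big(1+\frac{m_j}{k}\Big),\qquad N^+_{k,\Gamma}(B)=\sum_j\min\Big\{m_j,\;k\log\frac{em}{k}\Big\}.$$

At most $m$ shells are nonzero. The function $t\mapsto k\log(1+t/k)$ is increasing and subadditive, so for integers $n\ge1$,

$$N_{k,\Gamma^n}(B)\le N_{k,\Gamma}(B)\le n\,N_{k,\Gamma^n}(B).\tag{2.2}$$

## 3 Recovery by a joint sparsity functional

We first pass from sparse vectors to arbitrary vectors. The argument is Maurey's empirical method, used as in [18].

**Lemma 2** *Let $U,V$ be linear maps from $\mathbb F^m$ into Hilbert spaces. Assume $\|Uu\|\le2\|Vu\|$ for all $s$-sparse $u$, and $\|Ve_\ell\|\le2$ for all $\ell$. Then*

$$\|Uh\|\le2\|Vh\|+4s^{-1/2}\|h\|_1\qquad\text{for all }h\in\mathbb F^m.$$

*Proof.* Let $h\ne0$. Let $u$ be the average of $s$ independent random vectors, each equal to $\|h\|_1(h_\ell/|h_\ell|)e_\ell$ with probability $|h_\ell|/\|h\|_1$. Then $u$ is $s$-sparse and has mean $h$. Hence

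$$\|Uh\|^2\le\mathbb E\|Uu\|^2\le4\,\mathbb E\|Vu\|^2\le4\big(\|Vh\|^2+4\|h\|_1^2/s\big).\qquad\square$$

Let $W=(W_\lambda)$ be a bounded measurable family of weight matrices for the data, to be chosen in Section 4. We reconstruct $d$ by minimizing

$$J_\alpha(u)=k^{-1/2}\Psi(u)+24\|W(y^\delta-AMu)\|+8\|\Pi_\alpha u\|\tag{3.1}$$

over $(L_2(\Lambda))^m$. This functional is convex, continuous and coercive, so it has a minimizer. It needs no a priori bound $R$. For finite $\Lambda$ its minimization is a second-order cone program.

**Proposition 3** *Assume that for all $\lambda$ and all $h\in\mathbb F^m$,*

$$\|h\|\le\frac{\|h\|_1}{4\sqrt k}+6\|W_\lambda A_\lambda M_\lambda h\|+2\|\Pi_{\alpha,\lambda}h\|.\tag{3.2}$$

*Then every minimizer $d^*$ of (3.1) with data (2.1) satisfies*

$$\|d^*-d\|\le k^{-1/2}\sigma_k(d)+8\|\Pi_\alpha d\|+24\|W\|\delta .$$

*Proof.* Set $h=d^*-d$ and

$$q(h)=24\|WAMh\|+8\|\Pi_\alpha h\|,\qquad e=24\|Wz\|+8\|\Pi_\alpha d\|.$$

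Take the $L_2(\Lambda)$-norm in (3.2). By the triangle inequality, the norm of $\lambda\mapsto\|h_\lambda\|_1$ is at most $\Psi(h)$. Therefore

$$4\|h\|\le k^{-1/2}\Psi(h)+q(h).$$

From $J_\alpha(d^*)\le J_\alpha(d)$ we obtain

$$k^{-1/2}\big(\Psi(d^*)-\Psi(d)\big)+q(h)\le2e.$$

Let $I$ be the set of the $k$ rows retained in $d^k$. Splitting $\Psi$ over $I$ and its complement gives

$$\Psi(d^*)-\Psi(d)\ge\Psi(h)-2\Psi(h_I)-2\sigma_k(d)\ge\Psi(h)-2\sqrt k\|h\|-2\sigma_k(d).$$

Together these inequalities yield $4\|h\|\le2\|h\|+2k^{-1/2}\sigma_k(d)+2e$. □

## 4 Adapted sensing and sparse recovery for ill-posed problems

### 4.1 Construction of the sampler

We compress each shell separately. The shells need not be spanned by coordinate vectors, so the component of a sparse vector in one shell need not be sparse. In the notation of Definition 2, let

$$Q_i=\sum_{j\le i}P_j\quad(i\ge0),\qquad\tilde B=\sum_jt_jP_j .$$

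Note that $\|\tilde Bu\|\le\|Bu\|$ for all $u$.

**Lemma 4** *For every integer $s\ge1$ there are matrices $G_j$ with at most $\min\{m_j,\,Cs\log(e+m/s)\}$ rows such that $Gv=(G_jP_jv)_j$ satisfies*

$$\tfrac12\|v\|\le\|Gv\|\le2\|v\|\tag{4.1}$$

*whenever $v=Q_iu$ for some $i$, or $v=\tilde Bu$, with $u$ being $s$-sparse. If $B$ is diagonal, $m$ can be replaced by $m_j$ in the logarithm. The entries of the $G_j$ can be taken with rational real and imaginary parts.*

*Proof.* Let $r=\lceil C's\log(e+m/s)\rceil$ with a large absolute constant $C'$. If $m_j\le r$, let $G_j$ have $m_j$ rows and be isometric on the $j$-th shell. Otherwise let it have $r$ rows of independent centered Gaussian entries over $\mathbb F$ with variance $1/r$. If $s\ge m$, all blocks are isometric, so assume $s<m$.

For a unit vector $v$ in the range of $B$, the quantity $\|Gv\|^2$ is a convex combination with weights $\|P_jv\|^2$. Each variable in this combination is either 1 or a normalized chi-square variable $\xi$ with $r$ degrees of freedom ($2r$ if $\mathbb F=\mathbb C$). By convexity,

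$$\mathbb E e^{t(\|Gv\|^2-1)}\le\mathbb Ee^{t(\xi-1)}\qquad(t\in\mathbb R).$$

Chernoff's bound therefore gives $\mathbb P(|\|Gv\|^2-1|>1/4)\le2e^{-cr}$.

The vectors in (4.1) lie in at most $(m+1)\binom ms$ subspaces of dimension at most $s$. The unit sphere of each has a $1/4$-net with at most $9^{2s}$ points. The norm of a Hermitian form is at most twice its maximal modulus on such a net. For large $C'$, a union bound shows that with positive probability

$$\tfrac12\|v\|^2\le\|Gv\|^2\le\tfrac32\|v\|^2$$

on all these subspaces. A sufficiently close rational approximation still satisfies (4.1).

If $B$ is diagonal, apply this construction to the identity matrix on each shell separately. Each $P_jv$ is then $s$-sparse, and (4.1) follows by summing squares. □

### 4.2 An estimate for finite dimensional subproblems

Fix a label and omit it from the notation. Let $B$ be positive semidefinite with

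$$B^2\preceq M^2\preceq L^2B^2,\qquad L\ge1.\tag{4.2}$$

The choice $B=M$, $L=1$ is always available. We use $G$ from Lemma 4 in one of two ways, where $\dagger$ denotes the pseudoinverse.

* **(S1)** In general, take $s=48^2k$, $A=G\tilde BM^\dagger$ and $E=I$.
* **(S2)** If $B$ and $M$ are both diagonal, write $M=BE$ with $E$ diagonal and $I\preceq E\preceq LI$. We may then take $s=\lceil48^2L^2k\rceil$ and $A=G\tilde BB^\dagger$.

In both cases $E$ is diagonal, and

$$AM=G\tilde BE,\qquad\|\tilde BEh\|\le\|Mh\|,\qquad\|Q_ih\|\le\|Q_iEh\|,\qquad\frac{\|Eh\|_1}{\sqrt s}\le\frac{\|h\|_1}{48\sqrt k}.\tag{4.3}$$

For (S1), the first identity uses $\ker M\subset\ker B$.

**Lemma 5** *The matrix $A$ is normalized and $\|A\|\le2\sqrt m$. For every $\alpha>0$ there is a diagonal matrix $W$ with $\|W\|\le2L\Gamma/\sqrt\alpha$ for which (3.2) holds.*

*Proof.* By (4.1) and (4.3), $\|AMu\|\le2\|Mu\|$ for all $s$-sparse $u$. Since $G=GQ_i$ for large $i$, the columns of $G$ have norm at most 2. The remaining factor of $A$ is a contraction, so $\|A\|\le2\sqrt m$.

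Let $i\ge0$ be the number of indices $j\ge1$ with $t_j>\sqrt\alpha/(2L\Gamma)$. Let $W$ multiply the $j$-th block of the data by $1/t_j$ for $j\le i$, and by zero for $j>i$. The bound on $\|W\|$ follows, and $WAM=GQ_iE$. Apply Lemma 2 with $U=Q_i$ and $V=GQ_i$ to the vector $Eh$. With (4.3) this gives

$$\|Q_ih\|\le2\|WAMh\|+\frac{\|h\|_1}{12\sqrt k}.\tag{4.4}$$

For $h'=h-Q_ih$ we have

$$\|Mh'\|\le L\|Bh'\|\le L\Gamma t_{i+1}\|h'\|\le\tfrac12\sqrt\alpha\,\|h'\|.\tag{4.5}$$

Hence $\|(I-\Pi_\alpha)h'\|\le\|h'\|/2$, and so

$$\|h'\|\le2\|\Pi_\alpha h'\|\le2\|\Pi_\alpha h\|+2\|Q_ih\|.$$

Thus $\|h\|\le3\|Q_ih\|+2\|\Pi_\alpha h\|$. Inserting (4.4) proves (3.2). □

### 4.3 A recovery theorem in infinite dimensions

**Theorem 6 (noisy recovery)** *Let $M$ act label by label and let $\Gamma\ge2$. Let $(B_\lambda)$ be a measurable family of positive semidefinite matrices satisfying (4.2) at every label, for instance $B_\lambda=M_\lambda$ with $L=1$.*

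*There is a normalized sampler with $p_\lambda\le CN^+_{k,\Gamma}(B_\lambda)$ and the following property. For every $\alpha>0$ there is a weight $W$ such that, for all $d$, all $\delta\ge0$ and all data (2.1), every minimizer of (3.1) satisfies*

$$\|d^*-d\|\le k^{-1/2}\sigma_k(d)+8\|\Pi_\alpha d\|+48L\Gamma\frac{\delta}{\sqrt\alpha}.\tag{4.6}$$

*Moreover:*

*(i) If all $B_\lambda$ are diagonal, one can achieve $p_\lambda\le CN_{k,\Gamma}(B_\lambda)$.*

*(ii) Suppose that the $M_\lambda$ are diagonal and $\mu_\lambda\kappa_\ell\le\kappa_{\ell,\lambda}\le L\mu_\lambda\kappa_\ell$, with measurable $\mu_\lambda>0$ and $D=\operatorname{diag}(\kappa_\ell)$. Then one matrix $A_\lambda=A$ with at most $CL^2N_{k,\Gamma}(D)$ rows suffices.*

*Proof.* Use (S1) at every label. Where $B_\lambda=0$, no rows are needed and (3.2) is trivial.

The blocks can be chosen measurably. Indeed, the numbers $t_j$ and the projections $P_j$ are Borel functions of $B_\lambda$. There are countably many finite tuples of rational matrices. The set of labels at which a given tuple satisfies Lemma 4 is measurable, since (4.1) can be tested on rational $s$-sparse vectors $u$. At each label, choose the first admissible tuple.

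Lemma 5 and Proposition 3 now give (4.6). The row counts follow from Lemma 4. For (i) we use

$$\min\{m_j,\,Cs\log(e+m_j/s)\}\le C'\,\frac sk\;k\log(1+m_j/k)\qquad(s\ge k),$$

which is checked separately for $m_j\le k$ and $m_j>k$.

For (ii), use (S2) with $B_\lambda=\mu_\lambda D$. The shells and condition (4.1) do not change under positive scaling. Hence one $G$ serves all labels, and $A=G\tilde DD^\dagger$ is independent of $\lambda$. □

Case (ii) is the sampling scheme of [17], with one matrix for all labels. It includes the convolution example of that paper, where $\kappa_{\ell,\lambda}=\kappa_\ell$. In contrast to Theorem 1, every $\alpha>0$ is admissible.

**Corollary 7** *In Theorem 6, suppose that $d=M^\nu w$ with $\nu,\rho>0$ and $\|w\|\le\rho$. For $\delta>0$ and $\alpha=(\delta/\rho)^{2/(\nu+1)}$,*

$$\|d^*-d\|\le k^{-1/2}\sigma_k(d)+(8+48L\Gamma)\,\rho^{\frac1{\nu+1}}\delta^{\frac\nu{\nu+1}}.$$

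*Proof.* Insert $\|\Pi_\alpha d\|\le\alpha^{\nu/2}\rho$ in (4.6). □

The second term has the classical optimal order for complete data [14]. The same sampler attains it for all $\nu,\rho,\delta$, and the sparsity defect is not amplified.

If the range of $\alpha$ is known in advance, the number of channels can be bounded independently of the operator.

**Corollary 8** *Let $M$ act label by label, $\Gamma\ge2$ and $0<\alpha_0\le\alpha_1$. There is a normalized sampler with*

$$p_\lambda\le C\Big(1+\frac{\log(\alpha_1/\alpha_0)}{\log\Gamma}\Big)k\log\frac{em}k$$

*for which (4.6) holds with $L=1$ for all $\alpha\in[\alpha_0,\alpha_1]$.*

*Proof.* Use (S1) with $B_\lambda=\min\{M_\lambda,\sqrt{\alpha_1}\}$, defined by functional calculus. The upper inequality in (4.2) was used only in (4.5). If $B_\lambda\neq M_\lambda$, then $t_1=\sqrt{\alpha_1}/\Gamma$, so $i\ge1$ in Lemma 5. The two matrices then agree on the range of $I-Q_i$, and (4.5) remains true.

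Blocks with $t_j\le\sqrt{\alpha_0}/(2\Gamma)$ always have weight zero and can be deleted. The others have $j<1+\log(2\sqrt{\alpha_1/\alpha_0})/\log\Gamma$. □

### 4.4 Relation between the number of channels and the spectrum

Our sampler spends separate rows on each shell. We now show that sharing rows between shells cannot save more than a constant factor. In this subsection there is one label. The bounds apply to each $p_\lambda$ when $\Lambda$ is countable with counting measure, by restricting to signals and noise carried by $\lambda$.

**Lemma 9** *For every $n\ge1$ there is a set of at least two $k$-sparse unit vectors in $\mathbb R^n$, with mutual distances at least 1, whose cardinality has logarithm at least $ck\log(1+n/k)$.*

*Proof.* Let $n\ge16k$. By [15, Lemma 10.12], there are at least $(n/4k)^{k/2}$ subsets of $\{1,\dots,n\}$ of size $k$ whose pairwise intersections have fewer than $k/2$ elements. Take their normalized indicator vectors.

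Let $n<16k$ and $r=\min\{n,k\}$. A Hamming ball of radius $r/4$ contains a fraction at most $e^{-r/8}$ of $\{\pm1\}^r$. Greedy selection gives at least $e^{r/8}>1$ sign vectors at mutual Hamming distance at least $r/4$. Normalize them and note that $k\log(1+n/k)\le3r$. □

We use two facts from information theory [9], with natural logarithms. Fano's inequality says that if a variable with $e^H$ possible values can be guessed from an observation with error probability at most $\epsilon\le1/2$, its conditional entropy is at most $h(\epsilon)+\epsilon H$, where $h$ is the binary entropy. The Gaussian channel bound says that if $Z\in\mathbb R^n$ has total variance at most $V$ and $\xi$ is an independent standard Gaussian vector, then

$$I(Z;Z+\xi)\le\tfrac n2\log(1+V/n).\tag{4.7}$$

**Theorem 10 (necessary number of channels)** *Let $\Gamma\ge2$ and $C_0\ge1$. Let $D\ne0$ be diagonal with nonnegative entries and $D^2\preceq M^2\preceq\Gamma^2D^2$. Let $A\in\mathbb F^{p\times m}$ be normalized. Assume one of the following.*

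*(a) For all $\alpha,\delta>0$ there is a map $\Delta$ such that, for all $d$ and all $\|z\|\le\delta$,*

$$\|\Delta(AMd+z)-d\|\le C_0k^{-1/2}\sigma_k(d)+\Gamma\Big(\|\Pi_\alpha d\|+\frac\delta{\sqrt\alpha}\Big).\tag{4.8}$$

*(b) $M=D$, and there are $\nu,\rho>0$ such that for every $\delta>0$ some map $\Delta$ satisfies*

$$\|\Delta(AMd+z)-d\|\le C_0k^{-1/2}\sigma_k(d)+\Gamma\rho^{\frac1{\nu+1}}\delta^{\frac\nu{\nu+1}}$$

*for all $d=M^\nu w$ with $\|w\|\le\rho$ and all $\|z\|\le\delta$.*

*Then*

$$p\ge\frac{c\,N_{k,\Gamma}(D)}{\log^2(2C_0)},$$

*where $c>0$ is absolute in case (a) and depends only on $\nu$ in case (b).*

*Proof.* We superimpose independent messages from many shells and show that they can be decoded one after another in Gaussian noise. The capacity bound (4.7) then forces $p$ to be large.

*First step: separation.* The shells of $D$ are sets of coordinates. For a coordinate $\ell$ in shell $j$,

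$$\|AMe_\ell\|\le2\Gamma\|De_\ell\|\le2\Gamma^2t_j.$$

In each nonempty shell choose a set $\mathcal C_j$ by Lemma 9, and put $H_j=\log|\mathcal C_j|\ge\log2$. Put $H_j=0$ for empty shells. Changing the signs of coordinates preserves the properties of $\mathcal C_j$. By averaging over all sign changes, we may therefore assume

$$\frac1{|\mathcal C_j|}\sum_{u\in\mathcal C_j}\|AMu\|^2\le4\Gamma^4t_j^2.\tag{4.9}$$

Let $\eta=1/(16C_0)$. Let $\mathcal R_j$ be the compact convex set of real vectors $r$ supported in the shells $1,\dots,j$ with $\|r\|\le\eta$ and $\|r\|_1\le\eta\sqrt k$. We claim that for distinct $u,u'\in\mathcal C_j$,

$$\operatorname{dist}\big(AM(u+\mathcal R_j),\,AM(u'+\mathcal R_j)\big)\ge t_j\Gamma^{-\beta},\tag{4.10}$$

where $\beta=7$ in case (a) and $\beta=4(1+1/\nu)$ in case (b).

Let $d\in u+\mathcal R_j$, $d'\in u'+\mathcal R_j$ and $\omega=\|AM(d-d')\|$. Then $\|d-d'\|\ge7/8$. Both vectors have norm at most $17/16$, and for both $C_0k^{-1/2}\sigma_k\le1/16$.

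In case (a), take $\sqrt\alpha=t_j/(16\Gamma)$. Since inversion reverses the matrix order,

$$\|\Pi_\alpha d\|^2\le2\alpha\langle(M^2+\alpha)^{-1}d,d\rangle\le2\alpha\langle(D^2+\alpha)^{-1}d,d\rangle\le\frac{2\alpha}{t_j^2}\|d\|^2.$$

Thus $\Gamma\|\Pi_\alpha d\|\le1/8$, and likewise for $d'$. The midpoint of $AMd$ and $AMd'$ is an admissible datum for both vectors when $\delta>\omega/2$. Adding the two estimates (4.8) and letting $\delta\downarrow\omega/2$ gives

$$\tfrac78\le\tfrac18+\tfrac14+16\Gamma^2\omega/t_j.$$

Hence $\omega\ge t_j/(32\Gamma^2)\ge t_j\Gamma^{-7}$.

In case (b), the vectors $ad$ and $ad'$ with $a=\rho t_j^\nu/2$ satisfy the source condition. The same midpoint argument gives, after division by $a$,

$$\tfrac78\le\tfrac18+4\Gamma(\omega/t_j)^{\nu/(\nu+1)}.$$

Since $16\Gamma/3\le\Gamma^4$, this proves (4.10).

*Second step: selection of shells.* Call $j$ dominant if $H_j>0$ and $H_i\le\Gamma^{j-i}H_j$ for all $i<j$. For any nonempty shell $j$, an index $i\le j$ maximizing $\Gamma^iH_i$ is dominant and satisfies $H_j\le\Gamma^{i-j}H_i$. Summing a geometric series shows that the dominant indices carry at least half of $\sum_jH_j$.

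Put $\theta=4/\eta$ and $g=2\lceil\log_2(4\theta)\rceil$. Let $\mathcal J$ consist of the dominant indices in a residue class modulo $g$ with the largest sum of the $H_j$. Then

$$H:=\sum_{j\in\mathcal J}H_j\ge\frac1{2g}\sum_jH_j\ge\frac cg\,N_{k,\Gamma}(D).\tag{4.11}$$

*Third step: superposition.* Let $n_0=\lceil\log\Gamma/\log\theta\rceil$, so that $\theta^{n_0-1}\le\Gamma\le\theta^{n_0}$. For $j\in\mathcal J$ and $0\le n<n_0$, let $X_{j,n}$ be independent and uniformly distributed on $\mathcal C_j$. Define

$$a_j=\frac{8\Gamma^\beta\sqrt{H_j}}{t_j},\qquad X=\sum_{j\in\mathcal J}\sum_{n=0}^{n_0-1}a_j\theta^nX_{j,n},\qquad Y=AMX+\xi.$$

Here we regard $\mathbb F^p$ as a subspace of $\mathbb R^{2p}$, and $\xi$ is an independent standard Gaussian vector in $\mathbb R^{2p}$. By independence and (4.9), the total variance of $AMX$ is at most

$$\sum_{j\in\mathcal J}a_j^2\cdot2\Gamma^2\cdot4\Gamma^4t_j^2=2^9\Gamma^{6+2\beta}H\le\Gamma^{15+2\beta}H.\tag{4.12}$$

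*Fourth step: successive decoding.* Order the pairs $(j,n)$ by decreasing $j$, and for equal $j$ by decreasing $n$. After subtraction of all terms preceding $(j,n)$, the vector $X$ becomes $a_j\theta^n(X_{j,n}+r)$. The remainder $r$ is a combination of $k$-sparse unit vectors from the shells $1,\dots,j$, with positive coefficients.

For $i<j$ in $\mathcal J$, dominance gives $a_i/a_j\le\Gamma^{-(j-i)/2}$. The coefficients of $r$ therefore sum to at most

$$\frac1{\theta-1}+2\Gamma\sum_{i\in\mathcal J,\,i<j}\Gamma^{-(j-i)/2}\le\frac2\theta+4\Gamma^{1-g/2}\le\frac\eta2+\frac\eta2 .$$

A $k$-sparse unit vector has $\ell_1$-norm at most $\sqrt k$, so $r\in\mathcal R_j$.

By (4.10), the convex sets $a_j\theta^nAM(u+\mathcal R_j)$, $u\in\mathcal C_j$, have mutual distances at least $8\sqrt{H_j}$. Separate each pair by a hyperplane at distance at least $4\sqrt{H_j}$ from both sets. Subtract the preceding terms from $Y$, and guess an element $u$ that wins all its pairwise comparisons, if there is one.

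The true element loses a given comparison with probability at most $e^{-8H_j}$. The guess is thus wrong with probability at most $e^{-7H_j}\le1/128$. Since $h(1/128)<1/20$ and $H_j\ge\log2$, Fano's inequality yields

$$I\big(X_{j,n};Y\mid\text{preceding variables}\big)\ge H_j-\tfrac1{20}-\tfrac{H_j}{128}\ge\tfrac12H_j.$$

The chain rule, (4.7) and (4.12) now give

$$\tfrac12n_0H\le p\log\Big(1+\Gamma^{15+2\beta}\frac H{2p}\Big).$$

Here $p\ge1$ by (4.10). Set $\zeta=H/(2p)$. If $\zeta\ge1$, then

$$n_0\zeta\le(16+2\beta)\log\Gamma+\log\zeta\le(16+2\beta)\,n_0\log\theta+\tfrac12n_0\zeta.$$

So $\zeta\le(32+4\beta)\log\theta$ in all cases. Both $g$ and $\log\theta$ are at most $C\log(2C_0)$, and (4.11) finishes the proof. □

**Corollary 11** *Let $D$ be diagonal and nonnegative, $D^2\preceq M^2\preceq L^2D^2$ with $L\ge1$, and $\Gamma\ge\max\{2,L\}$. Let $p^*$ be the least number of rows of a normalized matrix for which some decoders achieve (4.6) for all $\alpha,\delta>0$. Then*

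$$cN_{k,\Gamma}(D)\le p^*\le CN_{k,\Gamma}(D)$$

*with absolute constants.*

*Proof.* The upper bound is Theorem 6(i). For the lower bound, note that $48L\Gamma\le\Gamma^8$. Apply Theorem 10(a) with $C_0=1$ and $\Gamma^8$ in place of $\Gamma$, and use (2.2). □

## 5 Examples

**Polynomial decay.** Let $D=\operatorname{diag}(\ell^{-b})_{\ell\le m}$ in Corollary 11, with $b>0$ and $m\ge2k$. Norm equivalences of this kind arise for finitely smoothing operators in wavelet bases, compare the quasi-diagonalization in [2]. With constants depending only on $b$,

$$p^*\asymp k\log\frac mk\,\Big(1+\frac{\log(m/k)}{\log\Gamma}\Big).\tag{5.1}$$

To see this, put $\gamma=\Gamma^{1/b}$. Shell $j$ consists of the indices $\ell\le m$ in $[\gamma^{j-1},\gamma^j)$. The shells contained in $[1,k]$ contribute at most $k$ to $N_{k,\Gamma}(D)$. There are at most $2+\log(m/k)/\log\gamma$ other nonempty shells, which proves the upper bound.

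Subadditivity gives $N_{k,\Gamma}(D)\ge k\log(m/k)$. This proves the lower bound unless $\log(m/k)$ exceeds a large multiple of $\log\Gamma$, the multiple depending on $b$. In that case $[\sqrt{mk},m]$ contains at least $\log(m/k)/(4\log\gamma)$ complete shells. Each has at least $(\gamma-1)\sqrt{mk}-1$ elements and contributes at least $\frac k4\log(m/k)$. This proves (5.1).

For fixed $\Gamma$, the optimal number of channels is therefore of order $k\log^2(m/k)$. With only $O(k\log(m/k))$ channels, $\Gamma$ must grow like a positive power of $m/k$.

**Prescribed condition number.** If every $M_\lambda$ has condition number at most $\chi$, Theorem 6 gives (1.1) with $O((1+\log\chi)\,k\log(em/k))$ channels. The factor $\log\chi$ cannot be removed. Let each of $1,2^{-1},\dots,2^{1-J}$ occur $m/J$ times on the diagonal, with $m\ge J^2k$. Then $\chi=2^{J-1}$ and $N_{k,2}(D)\ge\frac J2k\log(m/k)$.

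**Exponential decay.** For $D=\operatorname{diag}(2^{-\ell})$ we have $N_{k,2}(D)\ge m\log2$. No compression beyond a constant factor is compatible with (1.1) for all $\alpha$. For one prescribed $\alpha$, Corollary 8 still needs only $O(k\log(em/k))$ channels.

We finally show that neither the dependence on the label nor the adaptation to the operator can simply be dropped.

**Proposition 12** *Consider samplers for which (4.8) can be achieved for all $\alpha,\delta>0$, with constant $C_0$ and some finite $\Gamma$.*

*(i) Let $\Lambda=\{1,\dots,m\}$, and let $\kappa_{\ell,\lambda}=1$ for $\ell=\lambda$ and $\kappa_{\ell,\lambda}=L\ge1$ otherwise. If such a sampler uses one $p\times m$ matrix $A$ for all labels, then $p\ge\frac12\min\{m,\,L^2k/C_0^2\}$.*

*(ii) Let there be one label, let $M=\operatorname{diag}(\kappa_\ell)$ with $\kappa_1\ge\dots\ge\kappa_m>0$, and let $2p<m$. Let $A$ have independent identically distributed centered real Gaussian entries. With probability at least $1-2e^{-p/50}$, it can be such a sampler only if*

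$$p\ge\frac{k}{81C_0^2}\Big(\frac{\kappa_{2p}}{\kappa_m}\Big)^2.$$

*Proof.* If $AMh=0$, then $h$ and $0$ produce the same data. Letting first $\delta$ and then $\alpha$ tend to zero in (4.8) gives

$$\|h\|\le C_0k^{-1/2}\sigma_k(h).\tag{5.2}$$

(i) For $u\in\ker A$, apply (5.2) to the array that equals $M_\lambda^{-1}u$ at the label $\lambda$ and vanishes elsewhere. With $\epsilon=C_0/(L\sqrt k)$ we get $|u_\lambda|\le\epsilon\sum_{\ell\ne\lambda}|u_\ell|$. By the Hahn–Banach theorem, the row space of $A$ contains a vector with entry 1 at $\lambda$ and all other entries of modulus at most $\epsilon$. Let $Z$ have these $m$ vectors as rows. The standard trace bound for the rank, see [4], gives

$$p\ge\operatorname{rank}Z\ge\frac{|\operatorname{tr}Z|^2}{\|Z\|_F^2}\ge\frac m{1+m\epsilon^2}\ge\frac12\min\{m,\epsilon^{-2}\}.$$

(ii) Only the kernel matters, so let the entries have variance one. By the Gaussian singular value bounds [15, Theorem 9.26], the following two statements hold together with probability at least $1-2e^{-p/50}$. The first $2p$ columns form a matrix whose $p$ singular values are at least $(\sqrt2-1.2)\sqrt p$. The last column has norm at most $1.2\sqrt p$.

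Then $A(u+e_m)=0$ for some $u$ supported in $\{1,\dots,2p\}$ with $\|u\|\le6$, and hence $\|u\|_1\le9\sqrt p$. Inequality (5.2) for $h=M^{-1}(u+e_m)$ yields $\kappa_m^{-1}\le9C_0\sqrt{p/k}\,\kappa_{2p}^{-1}$. □

Part (i) shows that the factor $L^2$ in Theorem 6(ii) is needed, up to a logarithm, as long as $L^2k\le m$. In the same example, matrices that depend on the label need only $O(k\log(1+m/k))$ rows for every $L$.

For $\kappa_\ell=\ell^{-b}$ and fixed $b$ and $C_0$, part (ii) shows that a plain Gaussian matrix, as used in the experiments of [17], needs at least a constant times $k^{1/(1+2b)}m^{2b/(1+2b)}$ rows. The adapted sampler needs only the optimal order $k\log^2(m/k)$.

We have not optimized the numerical constants, and the blocks $G_j$ come from a probabilistic existence argument. For operators that are not equivalent in norm to diagonal ones, we do not claim that the count $N^+_{k,\Gamma}$ is optimal.
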